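# Deciding Whether a Version Space Has Boundary Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A version space can be represented by its boundary sets exactly when it is *definite*, a condition introduced by Hirsh that allows the boundary sets to be infinite. This paper asks how hard it is to tell from the training data whether the condition holds. For existential conjunctive concepts (Boolean conjunctive queries) the problem is shown to be 2ExpTime-complete. The lower bound holds over a fixed signature when the data consist of a single negative example, a case in which representability by *finite* boundary sets is known to be in NP. Equivalently, it is 2ExpTime-complete to recognize the relational structures that have an antichain duality. The paper also shows that definiteness can be tested one negative example at a time, and that a definite version space can have an infinite boundary set only if its membership problem is NL-hard.

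## 1 Introduction and Motivation

A version-space learner [Mitchell, 1982] keeps only the most specific and the most general concept definitions consistent with its data, the boundary sets $S$ and $G$. Hirsh [1991] showed that nothing is lost in doing so if and only if the consistent definitions form a convex and definite set. Convexity is automatic. Definiteness, the requirement that every consistent definition lie between a member of $S$ and a member of $G$, can hold for some data and fail for other data in the same language. This suggests the following problem.

Given:

- *Training Data:* Finitely many positive and negative examples, each a finite relational structure.

Determine:

- Whether the existential conjunctive concepts consistent with the data can be represented by boundary sets.

The language is the standard one for learning in structural domains [Haussler, 1989] and for fitting database queries to examples. Its version spaces may have finite boundary sets, may be represented by an infinite $G$-set, or may not be representable at all.

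This paper shows that the problem is 2ExpTime-complete (Theorems 3 and 4). The lower bound is the main contribution. Together with the time hierarchy theorem, it shows that for one negative example it is strictly harder to decide whether boundary sets suffice than whether finite ones do. The paper also shows that infinite boundary sets occur only at a price: they force membership in the version space to be NL-hard (Theorem 5).

## 2 Background

Most work on representability concerns finite boundary sets. Gunter *et al.* [1991] gave order-theoretic conditions for them. For conjunctive queries, with free variables allowed, ten Cate *et al.* [2023] showed that it is ExpTime-complete to decide whether $G$ is nonempty, and NExpTime-complete to decide whether a finite $G$ represents the version space. For one negative example and no positive ones, the latter property is called *finite duality*, and recognizing it is NP-complete [Larose *et al.*, 2007].

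Infinite $G$-sets have been studied under another name. A structure $N$ has an *antichain duality* if there is a family of structures, with no homomorphism between two distinct members, such that a structure fails to map to $N$ exactly when some member maps to it. This says precisely that the version space of the negative example $N$ is definite, with the family as its $G$-set. Erdős *et al.* [2013] settled a long-standing question by finding directed graphs for which the family is infinite. Erdős *et al.* [2017] characterized the families that occur in terms of regular sets of forests.

The question here starts from the example rather than the family, and its complexity does not appear to have been considered. The upper bound combines tools from these papers, which are credited where they are used.

## 3 Terminology and Notation

### 3.1 Concepts and Version Spaces

A *structure* is a finite nonempty set of elements with a set of facts $R(a_1,\dots,a_r)$, $r\ge1$, over a finite signature. "$Q\to I$" means that there is a homomorphism from $Q$ to $I$. Disjoint union and direct product are written $+$ and $\times$. A structure is a *tree* (or *forest*) if the incidence multigraph of its elements and facts is one.

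A concept definition is a structure $Q$, read as the existentially quantified conjunction of its facts. It covers $I$ when $Q\to I$. Hence $M$ *generalizes* $Q$ exactly when $M\to Q$. Definitions that generalize each other are *equivalent* and are identified. A smallest structure in an equivalence class is a *core*.

Let $P$ be the product of the positive examples. If there are none, $P$ is the one-element structure with all facts. With negative examples $N_1,\dots,N_k$ the version space is

$$VS(P;N_1,\dots,N_k)=\{Q \mid Q\to P \text{ and } Q\not\to N_i \text{ for all } i\}.$$

The term is used whether or not this set is definite, and $VS(N)$ denotes the case of one negative and no positive examples. The case $k=0$ is trivial and is ignored. A nonempty version space has $S=\{P\}$, so Hirsh's definition takes the following form.

**Definition 1** *The $G$-set of a version space $V$ consists of those $M\in V$ that have no strict generalization in $V$. $V$ is definite if every $Q\in V$ has a generalization in $G$.*

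**Examples:** Let $N$ have elements $0$ and $1$, unary facts $A(1)$ and $B(0)$, and a binary relation $E$.

1. If $E$ is $\le$, then $Q\in VS(N)$ when $Q$ has a directed path from an $A$-element to a $B$-element. The version space is definite, and $G$ contains one such path of each length.
2. If $E$ is equality, the path may use edges in either direction. Every consistent generalization of $A(x)\wedge E(x,y)\wedge B(y)$ is then generalized by a zigzag path, and a longer zigzag is strictly more general. The version space is not definite.

### 3.2 Programs

Both bounds use a restricted form of monadic Datalog. A *program* $\Pi$ is a finite set of Horn rules whose heads are unary *derived* predicates, one of which is *goal*. Each rule either has one variable and only unary atoms, or has exactly one atom of arity greater than one, whose arguments are distinct and include all the variables. $\Pi$ *fires on* $Q$ if it derives *goal* at some element of $Q$.

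An *expansion* of a derived predicate $p$ is built in finitely many rounds as follows.

- Choose a rule with head $p(x)$.
- Create an element for each variable and a fact for each input atom, with $x$ as the root.
- For each derived atom $q(y)$ in the body, attach a new expansion of $q$ by identifying its root with $y$.

Expansions are trees. Derivations of $p(a)$ in $Q$ correspond to expansions of $p$ together with a homomorphism to $Q$ sending the root to $a$. Thus $\Pi$ fires on $Q$ exactly when some expansion of *goal* generalizes $Q$.

A *type* is a set of unary symbols, input or derived, that omits *goal*. A *labeling* of $Q$ gives each element a type containing the input symbols true of it, so that all rules hold when unary atoms are evaluated by the types. A labeling exists exactly when $\Pi$ does not fire on $Q$.

For a set $\mathcal T$ of types, define a structure $\mathrm{Dual}(\Pi,\mathcal T)$. Its elements are the types in $\mathcal T$ that satisfy the one-variable rules. A unary input symbol holds of the types that contain it. For $r>1$, $R(\tau_1,\dots,\tau_r)$ holds if every rule with an atom $R(x_1,\dots,x_r)$ is satisfied when each $x_i$ has type $\tau_i$. The construction is standard (compare [Feder and Vardi, 1998; Erdős *et al.*, 2017]), and the definitions give at once:

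**Lemma 1** *The homomorphisms $Q\to\mathrm{Dual}(\Pi,\mathcal T)$ are the labelings of $Q$ by types in $\mathcal T$.*

## 4 A Criterion for Definiteness

This section reduces the problem to one negative example, describes the $G$-set in that case, and turns the description into a test.

### 4.1 Version-Space Intersections

Write $V_i=VS(P;N_i)$, with $G$-set $G_i$, and let $V=V_1\cap\dots\cap V_k$. Call $N_i$ *redundant* if $P\times N_i\to N_j$ for some $j\ne i$. Then $V_j\subseteq V_i$, so redundant examples can be discarded one at a time without changing $V$.

Hirsh [1991] showed that intersection can destroy definiteness. That does not happen here. Part (a) below extends Lemma 4.3 of [Erdős *et al.*, 2013], which treats two directed graphs and no positive examples.

**Theorem 1** *(a) If every $V_i$ is definite, then $V$ is definite, and each member of its $G$-set has the form $T_1+\dots+T_k$ with $T_i\in G_i$.*

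*(b) If $V$ is definite and no example is redundant, then every $V_i$ is definite.*

**Proof:** (a) A member of $G_i$ is equivalent to any of its components that fails to map to $N_i$, so its core is connected. Every $Q\in V$ is generalized by a sum $T_1+\dots+T_k$ with $T_i\in G_i$, and all such sums are in $V$. It therefore suffices to rule out an infinite sequence of strictly more and more general sums.

For $T\in\bigcup G_i$, let $d(T)$ be the greatest length of a chain of strict generalizations of $T$ within $\bigcup G_i$. Each $G_i$ is an antichain, so $d(T)<k$. The core of a sum has at most $k$ components, which are pairwise incomparable and lie in $\bigcup G_i$. Give the sum the weight $\sum (k+1)^{d(T)}$, taken over these components.

Suppose $M'$ strictly generalizes $M$, and cancel the components common to their cores. Some component of $M$ remains. Each remaining component of $M'$ strictly generalizes a remaining component of $M$. Hence $M'$ has smaller weight.

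(b) Suppose the set $Z$ of members of $V_1$ with no generalization in $G_1$ is nonempty. Choose $Q\in Z$ that maps to as many $N_j$ as possible. Every generalization of $Q$ in $V_1$ is then in $Z$ and maps to exactly the same $N_j$.

Since $N_1$ is not redundant, $Q+(P\times N_1)$ is in $V$. Let $M$ be a core that generalizes it and belongs to the $G$-set of $V$. Some component $T$ of $M$ does not map to $N_1$, so $T\to Q$ and $T\in Z$. Let $T'\in V_1$ strictly generalize $T$.

Replacing $T$ by $T'$ in $M$ gives a generalization $M'$ of $M$ that is still in $V$. Thus $M\to M'$. But $T$ maps neither to $T'$ nor, since $M$ is a core, to another component of $M$. This is a contradiction. □

### 4.2 The G-Set of One Negative Example

**Definition 2** *A certificate for a tree $T$ assigns a value $h(a,e)\in N$ to each element $a$ and each fact $e$ containing $a$, subject to the following. If $e=R(a_1,\dots,a_r)$ is a fact, and $e_1,\dots,e_r$ are facts containing $a_1,\dots,a_r$ respectively and not all equal to $e$, then $R(h(a_1,e_1),\dots,h(a_r,e_r))$ holds in $N$.*

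It helps to picture each element *pointing* to one of its facts. Any choice of pointers gives, through $h$, a map to $N$. This map preserves every fact except possibly those at which all their elements point.

The next lemma is essentially known [Nešetřil and Tardif, 2000; ten Cate and Dalmau, 2022; ten Cate *et al.*, 2023]. A proof is included to fix the form needed here.

**Lemma 2** *Up to equivalence, the $G$-set of $VS(P;N)$ consists of the trees in $VS(P;N)$ that have a certificate. In a certificate for such a tree, $h(a,\cdot)$ is injective for each $a$.*

**Proof:** Let $T$ be a tree with at least one fact. Let $F(T)$ have the pairs $(a,e)$ as elements and the tuples of pairs described in Definition 2 as facts. A certificate is a homomorphism $F(T)\to N$, and projection gives $F(T)\to T$. Two properties of $F(T)$ are needed.

First, if $g:Q\to T$ and $T\not\to Q$, then $Q\to F(T)$. Root $T$ at an element. Say that a child fact $e$ of $a$ *lifts at* $q$ if the subtree formed by $e$ and everything beneath it maps to $Q$ with $a\mapsto q$. Send $q$ to $(g(q),e)$, where $e$ is a child fact of $g(q)$ that does not lift at $q$ if there is one, and the parent fact otherwise. The first case applies whenever $g(q)$ is the root, since $T\not\to Q$. If all elements of a fact of $Q$ chose its image $e$, then $e$ would lift at the element lying over the parent of $e$, contrary to that element's choice. So the map is a homomorphism.

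Second, if $T$ is a core then $T\not\to F(T)$. Otherwise, after composing with an automorphism, each element of $T$ would point to one of its facts, and each fact would have an element pointing elsewhere. The incidence graph would then have at least as many edges as vertices, which is impossible in a tree.

By the first property, a tree in the version space that has a certificate is in $G$.

Conversely, let $M\in G$ have $f$ facts. The sparse incomparability lemma [Feder and Vardi, 1998] gives $M'\to M$ such that $M'\not\to N$ and every set of at most $f$ facts of $M'$ forms a forest. Then $M\to M'$, so $M$ is equivalent to a forest, and hence to a core tree $T$. By the second property $F(T)$ strictly generalizes $T$, so $F(T)\to N$.

Finally, if $h(a,e)=h(a,e')$ with $e\ne e'$, then pointing every element toward $e$ would give a homomorphism $T\to N$. □

### 4.3 The Test

The following program $\Pi_N$ plays the role of the tree automaton of [ten Cate *et al.*, 2023]. It has a predicate $p_{H,K,X}$ for all sets $H,K,X$ of elements of $N$, and the rules

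$$p_{H,\emptyset,N}(x)\leftarrow \textit{true},\qquad \textit{goal}(x)\leftarrow p_{H,K,\emptyset}(x),$$

$$p_{H_j,\,K_j\cup\{h_j\},\,X}(x_j)\leftarrow R(x_1,\dots,x_r)\wedge\bigwedge_i p_{H_i,K_i,X_i}(x_i).$$

The last rule is included whenever:

- $h_i\in H_i\setminus K_i$ for all $i$;
- every tuple of $\prod H_i$ other than $(h_1,\dots,h_r)$ is in $R^N$; and
- $X$ is the $j$th projection of $R^N\cap\prod X_i$.

In an expansion of $p_{H,K,X}$, the set $X$ consists of the images of the root under homomorphisms to $N$. The facts at each element receive distinct values from its set $H$, and these values form a certificate. (If a unary fact is added more than once, keep one value.) Conversely, a tree with a certificate as in Lemma 2 can be built one fact at a time, taking $H$ at $a$ to be the range of $h(a,\cdot)$. Hence, for $Q\to P$, the program fires on $Q$ exactly when $Q$ has a generalization in $G$.

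Let $N^*=\mathrm{Dual}(\Pi_N,\mathcal T)$, where $\mathcal T$ contains all types.

**Theorem 2** *$VS(P;N)$ is definite if and only if $P\times N^*\to N$.*

**Proof:** By Lemma 1, definiteness says that every $Q$ that maps to both $P$ and $N^*$ also maps to $N$. □

**Theorem 3** *Definiteness of $VS(P;N_1,\dots,N_k)$ can be decided in time doubly exponential in the size of the data and the signature.*

**Proof:** $P$ has exponential size, so redundant examples can be found by exhaustive search. By Theorem 1 it remains to treat one negative example $N$. The structure $N^*$ can be built in doubly exponential time, but the homomorphism of Theorem 2 cannot be sought exhaustively.

Let $\wp(N)$ be the structure on the nonempty subsets of $N$ in which $R(X_1,\dots,X_r)$ holds when each $X_j$ is the $j$th projection of $R^N\cap\prod X_i$. Three facts from [Feder and Vardi, 1998] are used:

- $N\to\wp(N)$;
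- every tree that maps to $\wp(N)$ maps to $N$; and
- arc consistency decides whether $Q\to\wp(N)$ in time polynomial in the sizes of $Q$ and $N$.

By the second fact $\Pi_N$ does not fire on $\wp(N)$, so $\wp(N)\to N^*$. It follows that $P\times N^*\to N$ if and only if

$$P\times\wp(N)\to N\quad\text{and}\quad P\times N^*\to\wp(N).$$

The first condition is tested exhaustively and the second by arc consistency. Each takes doubly exponential time. □

## 5 Hardness of Definiteness

This section constructs one negative example $N$ whose version space simulates an automaton. Every consistent definition is generalized by one that spells out a term. If the automaton accepts the term, there is a generalization that spells out a longer term. If it rejects, generalization comes to an end. Definiteness therefore fails exactly when some term can never be extended to a rejected one.

The difficulty is that $N$ must have polynomial size, so its elements cannot record the $n$ bits of the automaton's state. The construction lets an element carry all $n$ bits only in structures that already fail to map to $N$. In every other structure an element carries information about at most one bit.

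### 5.1 Persistent Terms

**Definition 3** *A local automaton has $n\ge2$ one-bit registers, an initial vector $\iota\in\{0,1\}^n$, and an alphabet $\Sigma$ of letters of rank 0, 1 or 2. Exactly one letter has rank 0, and three letters $a_0,a_1,b$ of rank 1 are called chain letters. For each letter $\sigma$, child position $j$, and register $i$ there is an update $f(x_k,x_l)$, a Boolean function of two registers.*

The *run* on a term over $\Sigma$ gives the root the vector $\iota$ and computes each child's vector from its parent's by the updates for the parent's letter. The term is *accepted* if register 1 holds 1 at every leaf.

The *extensions* of a term $W$ are obtained by applying $W\mapsto b(a_0(W))$ or $W\mapsto b(a_1(W))$ zero or more times. $W$ is *persistent* if all its extensions are accepted.

**Lemma 3** *Let $\mathcal L$ be a language in 2ExpTime. From a word $w$ one can compute in polynomial time a local automaton with the following property. If $w\in\mathcal L$, some term without chain letters is persistent. If $w\notin\mathcal L$, no term is persistent.*

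**Proof:** 2ExpTime equals alternating exponential space [Chandra *et al.*, 1981]. So $w$ yields an alternating machine of polynomial size that has a finite accepting computation tree exactly when $w\in\mathcal L$. It starts on a blank tape in a nonhalting state and stays within $2^m$ cells, with $m$ polynomial in $|w|$. Assume that each pair of a nonhalting state and a tape symbol has two transitions.

A *move* is such a pair, together with a choice of transition if the state is existential. It has rank 1 if existential and rank 2 if universal. A *plan* is a finite tree with at least one inner node and a move of the appropriate rank at each inner node.

Plans are verified in the usual way, one cell at a time. The *check* for cell $c\in\{0,1\}^m$ descends the plan and applies the prescribed transitions. Its *data* are the state, the head position, the content of cell $c$, and an error flag. It raises the flag if a move names the wrong state, or names the wrong symbol while the head is on $c$. It succeeds if every leaf is reached without error in an accepting state. By induction on depth, a plan passes all checks exactly when it describes an accepting computation tree.

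For each move $\mu$ take a circuit of fan-in two with $g\ge1$ gates, $g$ polynomial. From $c$ and the data it computes, for each child, the new data and a bit *yes* meaning "accepting state and no error."

The automaton has registers for $c$, for the data, and for $g$ gate values. It also has flags *verdict* (register 1), *good*, *fresh*, *ready*, *yes*, and $\textit{last}_{\mu,k}$ for $1\le k\le g$. Initially the data describe the start of the computation, *good*, *fresh* and *ready* are 1, and everything else is 0. The letters of positive rank are these.

| Letter | Rank | Guard | Effect |
|---|---|---|---|
| $a_0$ | 1 | *fresh* | none |
| $a_1$ | 1 | *fresh* | flip the first bit of $c$ |
| $b$ | 1 | *fresh* | rotate $c$ by one place |
| $\mu^k$, $1\le k\le g$ | 1 | *ready* if $k=1$, else $\textit{last}_{\mu,k-1}$ | evaluate gate $k$; *yes* := 0 |
| $\mu^{g+1}$ | that of $\mu$ | $\textit{last}_{\mu,g}$ | copy each child's outputs to the data and *yes* |
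| *halt* | 1 | none | *verdict* := *good* ∧ *yes*; *good* := 0 |

Every guarded letter also sets *verdict* to 0 and conjoins its guard to *good*. Every $\mu^k$ clears *fresh*, *ready* and the *last* flags, except that it sets $\textit{last}_{\mu,k}$ if $k\le g$ and *ready* if $k=g+1$. All other registers keep their values. Each update reads at most two registers.

Let $\iota_c$ be the initial vector with cell address $c$. In a term accepted from $\iota_c$, all guards hold and the *halt* nodes are exactly the parents of the leaves. Such a term consists of chain letters followed by the code of a plan, in which each move $\mu$ is written $\mu^1\cdots\mu^{g+1}$ and *halt* precedes each leaf. The code of a plan is accepted from $\iota_c$ exactly when the plan passes the check for $c$.

Chain letters permute the vectors $\iota_c$, and $m$ suitable pairs $ba_i$ take $\iota$ to any $\iota_c$. So a term is persistent exactly when it is accepted from every $\iota_c$. This happens exactly when it consists of zero or more chain letters followed by the code of a plan that passes every check. □

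### 5.2 The Negative Example

The signature is fixed. It has unary symbols $\mathit{Leaf},A_0,A_1,B,\mathit{End}$, binary symbols $\mathit{Next},\mathit{Mark}$, ternary symbols $R,C_1$, and a 4-ary symbol $C_2$.

Given a local automaton, number its letters from 1 and put $L=\max(n,|\Sigma|)$. The program $\Pi$ first defines tags, which stand in for unboundedly many symbols. The predicates $\mathit{in}_0$ and $\mathit{out}_0$ hold everywhere, and for $k<L$,

$$\mathit{in}_{k+1}(y)\leftarrow \mathit{Next}(y',y)\wedge \mathit{in}_k(y'),\qquad \mathit{out}_{k+1}(y)\leftarrow \mathit{Next}(y,y')\wedge \mathit{out}_k(y').$$

Write $\mathrm{Tag}_k(y)$ for $\mathit{in}_k(y)\wedge \mathit{out}_{L-k}(y)$. The *marks* $m_1,\dots,m_n$ are defined by $m_i(u)\leftarrow \mathit{Mark}(u,y)\wedge\mathrm{Tag}_i(y)$. The remaining rules use these abbreviations:

$$\begin{aligned}
\mathrm{Full}(u)&: \textstyle\bigwedge_k m_k(u)\\
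\mathrm{Near}_i(u)&: \textstyle\bigwedge_{k\ne i} m_k(u)\\
\mathrm{Act}_i(u)&: s(u)\wedge t(u)\wedge \mathrm{Near}_i(u)\\
\mathrm{Open}(z)&: o_1(z)\wedge o_2(z)\\
\mathrm{Top}(u)&: R(u,x,z)\wedge \mathit{End}(x)\wedge \mathrm{Full}(x)\wedge A_0(z)\wedge A_1(z)\wedge B(z).
\end{aligned}$$

Each letter $\sigma$ of rank $r$ has a formula $E_\sigma$ relating a *parent* $u$ to *children* $v_1,\dots,v_r$:

$$E_\sigma=\begin{cases}
\mathit{Leaf}(u) & \text{if } r=0\\
R(v_1,u,z)\wedge A_i(z)\wedge\mathrm{Open}(z) & \text{if }\sigma=a_i\\
R(u,v_1,z)\wedge B(z)\wedge\mathrm{Open}(z) & \text{if }\sigma=b\\
C_r(u,v_1,\dots,v_r,y)\wedge\mathrm{Tag}_\sigma(y) & \text{otherwise.}
\end{cases}$$

The rules below are included for all letters $\sigma$, child positions $j$, registers $i$, and bits $\epsilon,\delta$. In (6) and (7), $f(x_k,x_l)$ is the update for $\sigma,j,i$.

1. $\mathit{goal}(u)\leftarrow \mathrm{Top}(u)\wedge s(u)\wedge\mathrm{Full}(u)$
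2. $s(u)\leftarrow E_\sigma\wedge\bigwedge_p\,(s(v_p)\wedge\mathrm{Full}(v_p))$
3. $t(u)\leftarrow\mathrm{Top}(u)$
4. $t(v_j)\leftarrow E_\sigma\wedge t(u)\wedge\mathrm{Full}(u)\wedge\bigwedge_{p\ne j}(s(v_p)\wedge\mathrm{Full}(v_p))$
5. $\mathit{val}_{i,\iota_i}(u)\leftarrow\mathrm{Top}(u)\wedge\mathrm{Act}_i(u)$
6. $\mathit{half}_{i,\epsilon}(v_j)\leftarrow E_\sigma\wedge \mathit{val}_{k,\epsilon}(u)\wedge\mathrm{Act}_i(v_j)$
7. $\mathit{val}_{i,f(\epsilon,\delta)}(v_j)\leftarrow E_\sigma\wedge \mathit{val}_{l,\delta}(u)\wedge \mathit{half}_{i,\epsilon}(v_j)$
8. $\mathit{acc}(u)\leftarrow \mathit{Leaf}(u)\wedge \mathit{val}_{1,1}(u)$
9. $\mathit{acc}(u)\leftarrow E_\sigma\wedge\mathrm{Act}_1(u)\wedge\bigwedge_p \mathit{acc}(v_p)$, for $\sigma$ of positive rank
10. $o_1(z)\leftarrow R(u,x,z)\wedge \mathit{End}(x)\wedge \mathit{acc}(u)$
11. $o_2(z)\leftarrow R(u,x,z)\wedge \mathit{End}(x)\wedge\mathrm{Near}_2(u)$

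In (5), $\iota_i$ is the initial value of register $i$. The predicates $\mathit{val}_{i,\epsilon}$ and $\mathit{half}_{i,\epsilon}$, together with $\mathit{acc}$ when $i=1$, form *track* $i$. A predicate of track $i$ can be derived only where $\mathrm{Act}_i$ holds.

**Lemma 4** *One can compute in polynomial time a structure $N$ such that $Q\in VS(N)$ if and only if $\Pi$ fires on $Q$.*

**Proof:** Let $\mathcal T$ consist of the types such that:

- at most two marks are missing;
- predicates of track $i$ occur only if $m_i$ is the one missing mark; and
- the indices of the *in* predicates, and those of the *out* predicates, form initial segments.

There are $O(n^2L^2)$ such types, so $N=\mathrm{Dual}(\Pi,\mathcal T)$ can be computed in polynomial time. By Lemma 1 it suffices to find a labeling by types in $\mathcal T$ whenever $\Pi$ does not fire on $Q$.

Start with the symbols given or derived at each element. No element satisfies $s\wedge t\wedge\mathrm{Full}$, by induction on the derivation of $t$. Indeed, if $t$ came from (3), then (1) would fire. If it came from (4), then (2) would give $s$ to the parent, which satisfies $t\wedge\mathrm{Full}$ by a shorter derivation.

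An element with a predicate of track $i$ therefore lacks exactly the mark $m_i$. Now add marks to each element that lacks more than two, until it lacks exactly two. Marks occur in rule bodies only within $\mathrm{Full}$ and $\mathrm{Near}_i$, so the result is still a labeling. Its types are in $\mathcal T$. □

### 5.3 Generalizations of an Expansion

Fix an expansion $T$ of *goal*, with root $u_0$. Consider the application of (2) that supplies the atom $s(u_0)$ of rule (1), the applications that supply the $s$-atoms in its body, and so on. Their letters spell out a term $W$, the *spine* of $T$. The elements at their heads are the *spine elements*. Any derivation of *goal* has a spine in the same way.

Call a *Leaf*-, $C$- or $R$-fact of $T$ a *step* if it comes from some $E_\sigma$, a *top* if it comes from $\mathrm{Top}$, and a *key* if it comes from (10) or (11). The top created by (1) is the *main top*. A top is *open* if $\Pi$, run on $T$, derives $\mathrm{Open}$ at its third element.

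Four observations follow from the form of the rules.

**(A)** An element created for $\mathrm{Tag}_k$ lies at position $k$ on its own *Next*-path of length $L$, so it satisfies no other tag. Hence every element has exactly the marks demanded of it in building $T$, and each $C$-fact represents one letter.

**(B)** The third element of an $R$-step satisfies exactly one of $A_0,A_1,B$, and its other $R$-facts are two keys. The third element of a top satisfies all three and is in no other $R$-fact. *End* holds exactly at the second elements of tops and keys, and each of these lies in no other step, top or key. In particular, only tops match $\mathrm{Top}$.

**(C)** Call an element *upper* if it was created as the parent $u$ in (4). Say that it is *on track $i$* if it was created with a predicate of track $i$ demanded of it.

- The rules applied at an element on track $i$ never demand $m_i$ of it, so it is not Full.
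- The head of every application of (3), (4) or (5) in $T$ is upper or on a track.
- An upper element lies in the step with which it was created, and either in one more step as a child or in one top as first element. It lies in no other step, top or key.
- A spine element lies in no key and in no step off the spine. The only top containing one is the main top.

**(D)** The first element of a key lacks $m_1$ or $m_2$, and the second has no marks. For a letter of rank 1, rules (2), (4), (6), (7) and (9) require either that the parent or the child be Full, or that both have marks. So no derivation in $T$ uses a key to match $E_\sigma$. The formula $E_\sigma$ can be matched only by a step created for $\sigma$, with its original parent and children, or by an open top.

**Lemma 5** *When $\Pi$ is run on $T$:*

*(a) No upper element receives $s$, and no top other than the main top is open.*

*(b) The main top is open if and only if $W$ is accepted.*

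*(c) The spine of every derivation of goal is an extension of $W$.*

*(d) If $W$ is accepted, there are derivations of goal with spines $b(a_0(W))$ and $b(a_1(W))$.*

*(e) If $W$ is rejected, there are only finitely many derivations of goal.*

**Proof:** (a) Derive atoms one at a time and consider the first violation.

Suppose a top $R(u,x,z)$ other than the main one opens. By (B), both (10) and (11) used this fact. So $u$ satisfies $\mathrm{Act}_1$ and $\mathrm{Near}_2$, and hence $s\wedge\mathrm{Full}$. By (C), $u$ is upper, so there was an earlier violation.

Suppose instead that an upper element receives $s$. Its top, if it has one, is not yet open, so (2) used the step with which it was created. That step came from an application of (4), whose head $v_j$ must now satisfy $s\wedge\mathrm{Full}$. By (C), $v_j$ is upper, and again there was an earlier violation.

(b) Every step of $T$ satisfies the formula $E_\sigma$ that created it. All spine elements are Full and receive $s$ and $t$, so they satisfy every $\mathrm{Act}_i$.

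By (C) and (D), as long as the main top is not used to match some $E_\sigma$, rules (5)–(7) derive on the spine exactly the register values of the run on $W$. Rules (8) and (9) then derive $\mathit{acc}(u_0)$ exactly when $W$ is accepted. At the main top $o_2$ holds, and $o_1$ is derived exactly when $\mathit{acc}(u_0)$ has been. Since the main top cannot match any $E_\sigma$ before it opens, the claim follows.

(c) By (a) and (C), rule (1) applies only at $u_0$. Each spine element is the parent of exactly one step, its own step in $W$. The only further possibility arises when the main top $R(u_0,x,z)$ is open. It then matches $E_b$ with parent $u_0$ and child $x$, and it matches $E_{a_0}$ and $E_{a_1}$ with parent $x$ and child $u_0$. Since $x$ lies in no step, every spine consists of zero or more pairs $ba_i$ followed by $W$.

(d) By (b) the main top is open, and $x$ is Full. The matches just described derive $s(x)$ from $s(u_0)$, and then $s(u_0)$ from $s(x)$.

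(e) By (a) and (b) no top is open, so only steps match the formulas $E_\sigma$. Let the *depth* of an element be the number of keys on the path to it from $u_0$. All elements of a step or top have equal depth, and the first element of a key is deeper than the third. Since $T$ is a tree, its elements can also be given integer *levels* so that in each step the parent is one level above the children.

Order the derived atoms as follows. First come the *in* and *out* atoms, by increasing index, and then the marks. The rest are ordered by decreasing depth, and within one depth in this sequence:

1. $o_1$ and $o_2$ at steps;
2. $s$, by increasing level;
3. $t$, by decreasing level;
4. *half* and *val*, by decreasing level, with *half* first at each level;
5. *acc*, by increasing level;
6. $o_1$ and $o_2$ at tops, and *goal*.

In every rule instance that applies, the derived atoms in the body precede the head. For (10) and (11) at a step this holds because *End* forces the use of a key, whose first element is deeper. The other cases are immediate from the rules. Derivations therefore have bounded height, and there are finitely many. □

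### 5.4 The Lower Bound

**Theorem 4** *Over the fixed signature of Section 5.2, it is 2ExpTime-complete to decide, given $N$, whether $VS(N)$ is definite.*

**Proof:** The upper bound is Theorem 3. For hardness, apply Lemmas 3 and 4 to a word $w$. Since 2ExpTime is closed under complement, it suffices to show that $VS(N)$ is definite exactly when $w\notin\mathcal L$. Recall that all expansions of *goal* are in $VS(N)$, and that every member of $VS(N)$ is generalized by one of them.

First let $w\in\mathcal L$. Take a persistent term $W$ without chain letters. Rules (1) and (2), with the rules for tags and marks, give an expansion $T$ with spine $W$.

Suppose $T$ has a generalization in $G$. That generalization is equivalent to an expansion $T_1$, whose spine $W_1$ extends $W$ by Lemma 5(c). Thus $W_1$ is accepted, and Lemma 5(d) gives an expansion $T_2\to T_1$ with spine $b(a_0(W_1))$. Since $T_1\in G$, also $T_1\to T_2$. By Lemma 5(c) applied to $T_2$, the term $W_1$ extends $b(a_0(W_1))$, which is impossible. So $VS(N)$ is not definite.

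Now let $w\notin\mathcal L$ and $Q\in VS(N)$. Take an expansion $T\to Q$, with spine $W$. Since $W$ is not persistent, some sequence of extensions leads from $W$ to a rejected term. Take a shortest such sequence, so that all earlier terms in it are accepted. Repeated use of Lemma 5(d) gives an expansion $T'\to T$ with a rejected spine.

By Lemma 5(e), only finitely many expansions of *goal* generalize $T'$. Let $M$ be maximally general among them. If $Q'\in VS(N)$ generalizes $M$, then some expansion $M'$ generalizes $Q'$ and hence $T'$. The choice of $M$ gives $M\to M'\to Q'$. Thus $M\in G$, and $M\to Q$. □

**Corollary 1** *Deciding whether a finite relational structure has an antichain duality is 2ExpTime-complete. This remains so for structures promised to have tree duality.*

Here *tree duality* means that every member of $VS(N)$ is generalized by a tree in $VS(N)$. The structures of Lemma 4 have this property because expansions are trees.

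## 6 Infinite Boundary Sets

If $V$ is definite and $G$ is finite, then membership in $V$ is first-order definable among the structures that map to $P$: one takes the disjunction of the members of $G$. This section shows that when $G$ is infinite, the directed reachability of the first example in Section 3.1 is always present.

**Theorem 5** *If $V=VS(P;N_1,\dots,N_k)$ is definite and its $G$-set is infinite, then deciding whether a given $Q$ is in $V$ is NL-hard under logspace reductions.*

**Proof:** Discard redundant examples. By Theorem 1 some $G_i$ is infinite. Write $N=N_i$. Since $Q\in VS(P;N)$ exactly when $Q+(P\times N)\in V$, it suffices to treat $VS(P;N)$.

By Lemma 2, $G_i$ consists of trees in which each element lies in at most $|N|$ facts. These trees therefore contain arbitrarily long incidence paths $a_0,e_1,a_1,e_2,\dots$. Take such a tree $T$, a certificate $h$, and a homomorphism $g:T\to P$.

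Cut $T$ at an inner element $a_p$ of the path into two trees that share $a_p$. The tree $T_p^+$ contains everything reached through $e_{p+1}$, and $T_p^-$ contains the rest. Let $X_p$ be the set of images of $a_p$ under homomorphisms $T_p^-\to N$. If the path is long enough, there are $p<q$ at which the four quantities

$$g(a_p),\qquad X=X_p,\qquad \lambda=h(a_p,e_p),\qquad \rho=h(a_p,e_{p+1})$$

take the same values. Let $C=T_p^+\cap T_q^-$.

Given a directed graph with a source and a target, build $Q$ as follows. Replace each arc $(u,v)$ by a copy of $C$ with $a_p=u$ and $a_q=v$. Attach $T_p^-$ at the source and $T_q^+$ at the target. Then $g$ induces $Q\to P$.

Suppose the target is reachable from the source. A homomorphism $Q\to N$ would send the source into $X$, and hence, since $X_p=X_q$, every reachable vertex into $X$. At the target this would yield $T\to N$. So $Q\in VS(P;N)$.

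Suppose the target is not reachable. Send reachable vertices to $\rho$ and the others to $\lambda$. This map extends to every piece of $Q$.

- Pointing all elements toward $e_{q+1}$ handles $T_p^-$ and the copies of $C$ with ends $(\rho,\rho)$.
- Pointing them toward $e_p$ handles $T_q^+$ and the copies with ends $(\lambda,\lambda)$.
- Doing the same but redirecting $a_q$ to $e_{q+1}$, which is outside $C$, handles the copies with ends $(\lambda,\rho)$.

No arc leads from a reachable vertex to an unreachable one. So $Q\to N$, and $Q\notin VS(P;N)$. □

**Corollary 2** *If $N$ has an antichain duality, then the problem of deciding whether $Q\to N$ is either first-order definable or NL-hard.*

This uses the closure of NL under complement. For arbitrary $N$ the corresponding gap is between first-order definability and L-hardness [Larose and Tesson, 2009], and the second example of Section 3.1 is L-complete. Unless L = NL, no L-complete example has a version space representable by boundary sets.

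## 7 Concluding Remarks

This paper has determined the cost of recognizing when boundary sets represent a version space of existential conjunctive concepts. The question reduces to one homomorphism test for each irredundant negative example, and it is 2ExpTime-complete even when there is only one example. When the answer is yes, either the boundary sets are finite or membership in the version space is at least as hard as directed reachability.

Two questions remain. The upper bound was proved for concepts without free variables, and it would be useful to extend it to queries that return tuples. The lower bound uses relations of arity up to four, and it is open whether it holds for directed graphs.
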